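# The Energy Cost of Distributed Optimal Estimation from Anisotropic Relative Measurements on Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many packets a sensor network must transmit to estimate planar node variables from noisy relative measurements. The network is a grid with $n$ nodes and width $w\ge\ln^3n$, whose sides are powers of two. The noise is Gaussian, and its covariances have eigenvalues in $[1/\kappa,1]$, where $\kappa=n^c$ for a constant $c\ge10$. Packets hold $O(\log n)$ bits, links are reliable, and polynomially many rounds are allowed.

Barooah, da Silva and Hespanha proved their Overlapping Subgraph Estimator correct when the covariances are all diagonal or all equal. Under that assumption, $O(\log^3n)$ packets per node suffice. We prove that without it, every algorithm needs $\min\{w,n^{1/3}\}$ packets per node in the worst case, up to logarithmic factors. The bound applies to approximating the best linear unbiased estimate with normalized error $1/2$. It also applies to any estimator whose mean squared error is within a factor $\kappa/n^9$ of that estimate's. For $w\le n^{1/3}$ the bound is tight up to logarithmic factors.

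## 1 Introduction

In localization from relative measurements, each node $u$ of a graph $\mathbf G=(\mathbf V,\mathbf E)$ has a variable $x_u\in\mathbb R^2$. Each edge $e=(u,v)$ supplies a measurement

$$\zeta_e=x_u-x_v+\epsilon_e, \tag{1}$$

where the errors are independent and centered, with covariances $P_e$. One variable is known, and the nodes estimate the others by exchanging packets with their neighbors. The usual benchmark for accuracy is the Best Linear Unbiased Estimator (BLUE).

Barooah, da Silva and Hespanha [1] measure the energy of this computation by the number of packets. In their simulations, the Overlapping Subgraph Estimator (OSE) saves about a factor of two over earlier iterations. They prove convergence when the $P_e$ are all diagonal or all equal. They regard this assumption as a requirement of the proof, since their range and bearing experiments violate it and still converge.

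We ask how much energy *any* algorithm can save, and find that the assumption affects the answer. On a grid, it permits a polylogarithmic number of packets per node. If elongated error ellipses may be tilted, even by angles of at most $n^{-2/3}$, polynomially many packets per node can be necessary. The lower bound covers nonlinear and randomized algorithms with unlimited local memory and computation. On grids of width at most $n^{1/3}$, it is attained up to logarithmic factors.

### 1.1 Motivation and Related Work

**Optimal Estimation.** A sensor that measures range much better than bearing, or the reverse, has an elongated error ellipse whose axes follow the link. Such covariances are seldom diagonal in a common frame. The covariances in our construction have this form (Remark 2). The lower bounds of [2] describe the error of the BLUE itself, and do not concern the communication needed to approach that error.

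**Distributed Computation.** Later algorithms use the cycle space [3] or larger overlapping subgraphs [4]. For scalar weights, Forster et al. [5] nearly determine the worst-case number of rounds needed to solve a Laplacian system. Our upper bounds serve to calibrate the lower bound and use established ideas: nested dissection [6] and sparsified Schur complements [7].

Kyng and Zhang [8] showed that general linear systems reduce to planar truss systems. Our construction follows that idea, and its use of rows and columns is inspired by grid bracing [9]. In addition, it keeps different summands of a matrix in separate parts of the network, and it makes the solution visible to every statistically accurate estimator.

**Energy Savings.** We know of no earlier lower bound for (1) that forces polynomially many packets per node on unrestricted algorithms. Quadratic communication bounds are known for exact linear algebra, in algebraic models, over finite fields and over the integers [10, 11, 12]. They are also known for regression with a multiplicative guarantee on the residual [13], which requires an exact solution when the system is consistent. For approximate problems there are bounds for one-pass algorithms [14] and for matrix–vector queries [15, 16].

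We need a bound that permits approximation, polynomial conditioning and arbitrary interaction, so we prove one in Section 4.3. Using a solver to detect a small eigenvalue of a random matrix is an idea from [15]. Distributed eigenvalue counting was studied in [17]. Our Lemma 4 is an anticoncentration statement of the kind behind the gap-Hamming and second-moment lower bounds [18, 19].

### 1.2 Organization

Section 2 specifies the estimation problem and the energy measure. Section 3 gives an algorithm and states the lower bound, which is proved in Section 4. Section 5 lists what remains unresolved.

## 2 The Optimal Estimate

The graph $\mathbf G$ is the grid with $w$ rows and $\ell\ge w$ columns, where $w$ and $\ell$ are powers of two and $n=w\ell$. One corner is the reference node and has value zero. The remaining variables form a vector $\mathbf x$ with $\|\mathbf x\|\le1$. They may be thought of as offsets from nominal positions. The errors in (1) are Gaussian. We call the covariances *admissible* if

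$$\kappa^{-1}I\preceq P_e\preceq I\qquad(e\in\mathbf E).$$

The BLUE $\hat{\mathbf x}^*$ solves the weighted least squares equations $\mathcal L\hat{\mathbf x}^*=\mathbf b$, where

$$\mathbf x^T\mathcal L\mathbf x=\sum_{e=(u,v)}(x_u-x_v)^TP_e^{-1}(x_u-x_v).$$

Its error covariance is $\Sigma=\mathcal L^{-1}$, so its mean squared error is $\operatorname{tr}\Sigma$. As in [1], the *normalized error* of an estimate $\hat{\mathbf x}$ is $\|\hat{\mathbf x}-\hat{\mathbf x}^*\|/\|\hat{\mathbf x}^*\|$.

Every node knows the grid, its own place in it, and the pairs $(P_e,\zeta_e)$ on its incident edges. An algorithm runs for at most $T$ synchronous rounds. In each round, a node either stays silent or broadcasts a packet of at most $B$ bits to its neighbors. Links do not fail, local computation is unrestricted, and shared randomness is free. At the end, each node outputs an estimate of its own variable.

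The *energy* $\bar E$ is the expected number of transmitted packets divided by $n$, maximized over admissible covariances and measurement values. Charging for receptions as in [1] changes it by a factor of at most four.

## 3 Distributed Computation of the Optimal Estimate

### 3.1 A Hierarchical Algorithm

Halve the grid repeatedly, always cutting a longer side, until single nodes remain. For a resulting rectangle $R$, let $\partial R$ consist of its nodes that have a neighbor outside $R$, together with the reference if it lies in $R$. A corner of $R$ acts as its leader.

Each leader builds a quadratic form $\tilde Q_R$ on $\partial R$. For a single node the form is zero. For a rectangle with halves $R'$ and $R''$, the leader proceeds as follows.

1. It adds $\tilde Q_{R'}$, $\tilde Q_{R''}$ and the terms of $\mathcal L$ belonging to edges between the halves.
2. It eliminates the nodes outside $\partial R$, obtaining a Schur complement $Q_R$.
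3. It sends its parent a form $\tilde Q_R$ with $(1-\delta)Q_R\preceq\tilde Q_R\preceq(1+\delta)Q_R$, where $\delta=1/(2\log_2n)$.

The stored eliminations give an exact block factorization of

$$\tilde{\mathcal L}=\mathcal L+\sum_R(\tilde Q_R-Q_R),$$

with the reference fixed at zero. One upward and one downward pass therefore apply $\tilde{\mathcal L}^{-1}$ to a vector. Starting from zero, the network iterates

$$\hat{\mathbf x}\leftarrow\hat{\mathbf x}+\tfrac12\tilde{\mathcal L}^{-1}(\mathbf b-\mathcal L\hat{\mathbf x}). \tag{2}$$

### 3.2 Correctness and Performance

The following is the hypothesis of the convergence theorem in [1].

**Assumption 1.** *Either every $P_e$ is diagonal, or all the $P_e$ coincide.*

**Theorem 1 (Sufficient energy).** *Fix $c,C>0$. Suppose that the covariances are admissible with $\kappa\le n^c$, and that all measurement coordinates lie in $[-n,n]$. With $B=O(\log n)$ and $T=n^{O(1)}$, the accuracy $\|\hat{\mathbf x}-\hat{\mathbf x}^*\|\le n^{-C}$ can be achieved with energy*

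- *(a) $O(w\log n+\log^2n)$ in general;*
- *(b) $O(\log^3n)$ under Assumption 1;*
- *(c) $O(\log^3n+\chi\log^2n)$ if every $P_e$ has condition number at most a known $\chi\le\kappa$.*

*Proof.* A Schur complement, extended by zero, is dominated by the positive semidefinite form from which it comes. Each level therefore changes the global form by a factor between $1-\delta$ and $1+\delta$. It follows that $\mathcal L/2\preceq\tilde{\mathcal L}\preceq2\mathcal L$, and likewise within each rectangle. Iteration (2) contracts the error in the $\mathcal L$-norm by $3/4$, so $O(\log n)$ iterations suffice.

Let $R$ have sides $r\le r'$. Either $r'\le2r$ or $R$ spans the width of the grid, so $|\partial R|=O(r)$. Moving $O(r)$ numbers across $R$ costs $O(|R|)$ packets. An iteration thus costs $O(\log n)$ packets per node. Sending the forms in full costs $O(w)$ packets per node at each level. This gives (a).

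Under Assumption 1 the equations split into two scalar problems, in which each $Q_R$ is a graph Laplacian. By [20], a Laplacian on $N$ vertices has a $(1\pm\delta/2)$-approximation with $O(N/\delta^2)$ edges. Sending these approximations costs $O(\log^2n)$ packets per node at each level, which gives (b).

For (c), build $\tilde{\mathcal L}$ from the scalar weights $\|P_e^{-1}\|$. The spectrum of $\tilde{\mathcal L}^{-1}\mathcal L$ then lies in $[1/(2\chi),2]$, so $O(\chi\log n)$ iterations suffice.

It remains to justify the precision. The kernel of $Q_R$ consists of the constant configurations. Its other eigenvalues, like those of $\mathcal L$, lie between $n^{-O(1)}$ and $n^{O(1)}$. Hence the edge data, the sparsifier weights and the entries of $Q_R$ with one node grounded can all be rounded to $O(\log n)$ bits.

During a pass, round each number once, when it is produced. Each such rounding is equivalent to perturbing the right-hand side by at most $n^{O(1)}$ times the rounding error. All quantities are polynomially bounded and (2) is a contraction, so $O(\log n)$ bits again suffice. □

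*Remark 1.* Under our noise model, clipping measurement coordinates to $[-n,n]$ has an exponentially small effect in mean square. Also $\Sigma\succeq(8\kappa)^{-1}I$. For large $C$, Theorem 1 therefore gives mean squared error $(1+o(1))\operatorname{tr}\Sigma$, and normalized error tending to zero in probability.

One can instead ignore the covariances and apply part (b) with identity weights, whose matrix we call $\mathcal L_0$. That least squares estimate has error covariance at most $\mathcal L_0^{-1}\preceq\kappa\Sigma$. Thus energy $O(\log^3n)$ always achieves mean squared error at most $(1+o(1))\kappa\operatorname{tr}\Sigma$. □

### 3.3 Limits on Performance

**Theorem 2 (Necessary energy).** *There are absolute constants $c_0>0$ and $n_0$ with the following property. Let $n\ge n_0$, $w\ge\ln^3n$ and $\kappa\ge n^9$. Suppose that, for all admissible covariances and all $\|\mathbf x\|\le1$, an algorithm satisfies one of these conditions:*

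- *(i) $\mathrm E\|\hat{\mathbf x}-\mathbf x\|^2\le\kappa n^{-9}\operatorname{tr}\Sigma$;*
- *(ii) its normalized error is at most $1/2$ with probability at least $3/4$.*

*Then*

$$\bar E\ \ge\ c_0\,\frac{\min\{w,\ n^{1/3}/\ln^4n\}}{(B+\ln(nT))\,\ln^2n}.$$

Together with Theorem 1 and Remark 1, this determines the cost on narrow grids.

**Corollary 1.** *Let $\kappa=n^c$ for a fixed $c\ge10$, and let $\ln^3n\le w\le n^{1/3}$. With $O(\log n)$-bit packets and polynomially many rounds, the least energy needed for (i), or for (ii), is $w$ up to polylogarithmic factors in $n$. The same holds for mean squared error at most $2\operatorname{tr}\Sigma$.*

On these grids, coming within a factor of about $\kappa$ of the BLUE's mean squared error takes polylogarithmic energy. Coming within a factor $\kappa/n^9$ already costs essentially as much as computing the BLUE.

## 4 Proof of the Lower Bound

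We encode a sum of independent random matrices in the covariances, placing each summand in its own part of the grid. An accurate estimator lets these parts test whether the sum has an eigenvalue very close to $1$.

Suppose the test reports that it has none. No single summand is then likely to move an eigenvalue across $1$, and it follows that the packets almost determine the number of eigenvalues above $1$. We show that this requires nearly as many bits as the summands have entries.

Throughout, $n$ is sufficiently large, implied constants are absolute, and $\Lambda=\ln n$. Both hypotheses of Theorem 2 imply

$$\Pr\Big\{\|\hat{\mathbf x}-\mathbf x\|\le\tfrac12\|\mathbf x\|+6\sqrt{\kappa n^{-9}\operatorname{tr}\Sigma}\Big\}\ge\tfrac23. \tag{3}$$

For (i) this is Markov's inequality. For (ii), normalized error at most $1/2$ gives $\|\hat{\mathbf x}-\mathbf x\|\le\frac12\|\mathbf x\|+\frac32\|\hat{\mathbf x}^*-\mathbf x\|$. The last norm exceeds $4\sqrt{\operatorname{tr}\Sigma}$ with probability at most $1/16$. From now on we use only (3).

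### 4.1 Encoding a Matrix in the Covariances

Let $s$ be the largest power of two not exceeding $\min\{w/8,\ n^{1/3}/\Lambda^4\}$. Put $d=s/2-1$ and $D=s-1=2d+1$.

Divide the grid into $s\times s$ tiles, numbered from $1$ in each direction. A tile is *interior* if it does not touch the border of the grid. At least half of the tiles are interior. An interior tile is *active* if both of its indices are even. Writing $k$ for the number of active tiles, we have

$$\frac n{8s^2}\le k\le\frac n{s^2},\qquad k\ge d\Lambda^{11},\qquad s\ge\Lambda^3/8. \tag{4}$$

**Wires.** Write $x_u=(p_u,q_u)$. We cover the nodes by $s$ disjoint paths, called *$p$-wires*. They run side by side along the first row of tiles, turn in the last column of tiles, return along the second row, turn in the first column, and so on.

A turn occupies a $2s\times s$ block and consists of $s$ nested U-shaped paths. A node in row $\mu$ from the block's midline, and in column $\mu'$ from the side where the wires enter, belongs to the path with index $\max\{\mu,\mu'\}$ counted from the inside.

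Define the *$q$-wires* in the same way, with rows and columns exchanged. Number each family $0,\dots,D$ in order, so that both wires numbered $0$ start at the reference.

In an interior tile, the $p$-wires are the rows and the $q$-wires are the columns, in increasing or decreasing order. A wire has $s$ nodes in each interior tile and at most $2s$ in any tile. It therefore has between $n/(2s)$ and $2n/s$ nodes in all.

**Accurately measured quantities.** Suppose active tile $h$ holds a real $D\times D$ matrix $S_h$ with entries of magnitude at most $1/n$. Put $S=\sum_hS_h$.

In tile $h$, give the edge of $q$-wire $i\ge1$ that joins $p$-wires $j-1$ and $j$ the *tilt*

$$t_e=\pm\sum_{j'\ge j}S_h(i,j').$$

The sign is positive if the $q$-wire meets the $p$-wires in increasing order, and negative otherwise. All other tilts are zero. Thus $|t_e|\le s/n$, and the sum of $|t_e|$ along a wire is at most $ks^2/n\le1$.

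Let $\Delta$ denote the increment across an edge, taken in the direction of travel on a wire. Consider the following $2n-2$ linear forms:

1. $\Delta p$, on each edge of a $p$-wire;
2. $\Delta q-t_e\Delta p$, on each edge of a $q$-wire;
3. $\Delta q$, on each edge joining the first nodes of consecutive $q$-wires;
4. $\Delta q$, on each edge joining their last nodes.

An edge carries at most two forms. If it carries two, they are $\Delta p$ and $\Delta q$. Let $P_e$ have eigenvalue $1/\kappa$ on the span of the coefficient vectors of its forms, and eigenvalue $1$ on the orthogonal complement. These covariances are admissible. Only edges with both ends in tile $h$ depend on $S_h$.

For $v\in\mathbb R^D$, put $v_0=0$ and define a configuration $\mathbf x(v)$ as follows. On $p$-wire $j$, set $p=v_j$. On each $q$-wire, start with $q=0$ and continue by the rule $\Delta q=t_e\Delta p$. All forms of types 1–3 vanish on $\mathbf x(v)$.

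**Lemma 1.** *In $\mathbf x(v)$, the last node of $q$-wire $i\ge1$ has $q=(Sv)_i$. Moreover,*

$$\frac n{2s}\|v\|^2\le\|\mathbf x(v)\|^2\le\frac{6n}s\|v\|^2. \tag{5}$$

*If $S$ is invertible, then*

$$\operatorname{tr}\Sigma\le4000\,n^3\|S^{-1}\|^2/\kappa. \tag{6}$$

*Proof.* Across active tile $h$, the value of $q$ on wire $i$ increases by

$$\sum_{j=1}^D(v_j-v_{j-1})\sum_{j'\ge j}S_h(i,j')=(S_hv)_i.$$

Summing over $h$ proves the first claim.

The wire lengths place $\sum_up_u^2$ between $\frac n{2s}\|v\|^2$ and $\frac{2n}s\|v\|^2$. At every node, $|q_u|\le k\frac sn\cdot2\|v\|_1\le2\|v\|/\sqrt s$. This proves (5).

For (6), take any configuration $\mathbf y$ that vanishes at the reference. Let $f$ be the vector of values of the forms on $\mathbf y$, and put $F=\|f\|_1$. Let $v_j$ be the value of $p$ at the start of $p$-wire $j$.

Summing along the $p$-wires shows that the $p$-coordinates of $\mathbf y$ and $\mathbf x(v)$ differ by at most $F$. Summing forms of types 3 and 2, and using $\sum|t_e|\le1$, shows that their $q$-coordinates differ by at most $3F$. The forms of type 4 then give $|(Sv)_i|\le7F$. Hence $\|v\|\le7\sqrt s\,\|S^{-1}\|F$.

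Since $\|S\|\le Dk/n\le1$, we have $\|S^{-1}\|\ge1$. By (5),

$$\|\mathbf y\|\le\|\mathbf x(v)\|+\sqrt{10n}\,F\le21\sqrt n\,\|S^{-1}\|F.$$

Finally, $F^2\le2n\|f\|^2$ and $\mathbf y^T\mathcal L\mathbf y\ge\frac\kappa2\|f\|^2$. Therefore $\|\Sigma\|\le1764\,n^2\|S^{-1}\|^2/\kappa$. The dimension of $\Sigma$ is less than $2n$, and (6) follows. □

*Remark 2 (Range and bearing).* Each $P_e$ is a diagonal matrix rotated by an angle of at most $s/n\le n^{-2/3}$. Draw the grid with unit spacing, and shift the nodes horizontally so that each vertical edge becomes parallel to $(-t_e,1)$. No node needs to move by more than $ws/n\le1/8$. In this drawing, every covariance has its principal axes along and across its link, with variance $1$ or $1/\kappa$ on each axis. □

### 4.2 From an Estimator to a Spectral Test

A *GUE matrix* is a random $d\times d$ Hermitian matrix with density proportional to $\exp(-\frac d2\operatorname{tr}M^2)$. Let $\nu(M)$ count its eigenvalues above $1$. Let $\rho_d$ be its mean eigenvalue density, which is continuous and has total mass $d$. We use three known facts.

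- **(F1)** Uniformly on compact subsets of $(-2,2)$, $\rho_d(y)/d\to\sqrt{4-y^2}/(2\pi)$ [21]. Thus, for large $d$, we have $\rho_d(1)\ge d/4$, and $\rho_d\le d/2$ on $[1/2,3/2]$.
- **(F2)** $\operatorname{Var}\nu(M)=(1/(2\pi^2)+o(1))\ln d$ [22].
- **(F3)** The eigenvalues form a determinantal process with a positive semidefinite kernel [23]. By Hadamard's inequality, the number $N$ of eigenvalues in an interval therefore satisfies $\Pr\{N\ge j\}\le(\mathrm EN)^j/j!$.

Give the active tiles independent GUE matrices $M_1,\dots,M_k$. Their normalized sum $M=k^{-1/2}\sum_hM_h$ is again a GUE matrix. Define

$$g=\min_i|\lambda_i(M)-1|,\qquad\gamma=\frac1{d\Lambda^4}.$$

Information is measured in nats.

**Lemma 2.** *If an algorithm satisfies (3), there are a random variable $\Pi$ and an event $\mathcal A$ determined by $\Pi$ such that:*

- *(a) $M_1,\dots,M_k$ are independent conditionally on $\Pi$;*
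- *(b) the average information $J=\frac1k\sum_hI(M_h;\Pi)$ is $O\big(\Lambda s\bar E(B+\ln(nT))+\Lambda^2\big)$;*
- *(c) $\Pr(\mathcal A^c)=O(\Lambda^{-3})$ and $\Pr(\mathcal A\cap\{g<\gamma\})=O(n^{-7/6})$.*

*Proof.* **The covariances.** For a complex matrix $H$, write

$$\mathcal R(H)=\begin{pmatrix}\operatorname{Re}H&-\operatorname{Im}H\\ \operatorname{Im}H&\operatorname{Re}H\end{pmatrix}.$$

Tile $h$ uses

$$S_h=\frac1n\Big[\mathcal R\big(M_h/\sqrt k-I/k\big)\oplus(1/k)\Big],$$

unless an entry exceeds $1/n$ in magnitude, in which case it uses zero. By the Gaussian tail bound, the probability that any tile makes this replacement is at most $n^{-2}$.

Call $(M_h)$ *regular* if there is no replacement and $g\ge n^{-3/2}$. By (F1), regularity fails with probability at most $n^{-2}+dn^{-3/2}=O(n^{-7/6})$. In the regular case, $S=K/n$ with $K=\mathcal R(M-I)\oplus(1)$, and

$$\|K^{-1}\|=\max\{1,1/g\},\qquad\Phi:=\|K^{-1}\|_F^2=1+2\sum_i(\lambda_i(M)-1)^{-2}.$$

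**One run.** Using shared randomness, choose a uniform unit vector $z\in\mathbb R^D$. Put $\beta=n^{-3}z$ and $\beta_0=0$. On the edge joining the last nodes of $q$-wires $i-1$ and $i$, put $c_e=(0,\beta_i-\beta_{i-1})$, with the sign adjusted to the edge's orientation. Put $c_e=0$ elsewhere.

Run the algorithm on the measurements

$$\zeta_e=c_e+P_e^{1/2}\xi_e, \tag{7}$$

where the $\xi_e$ are independent standard Gaussian vectors, also taken from the shared randomness. Only the inputs of nodes in tile $h$ depend on $M_h$. The *score* of the run is $Z=n^3sD\|\hat{\mathbf x}\|^2$.

We claim that, for each fixed regular $(M_h)$,

$$\Pr\{10^{-6}g^{-2}\le Z\le2400\,\Phi\}\ge0.6. \tag{8}$$

To see this, fix $z$ and let $\mathbf x=\mathbf x(S^{-1}\beta)$. Since $\|S^{-1}\|\le n^{5/2}$, inequality (5) gives $\|\mathbf x\|^2\le6/s\le1$.

Compare (7) with genuine measurements (1) of this $\mathbf x$. By Lemma 1, the two means agree on every accurately measured form. On each edge, their difference thus lies in the eigenspace of $P_e$ with eigenvalue $1$. The Mahalanobis distance between the two Gaussian laws is consequently at most $\sqrt8\|\mathbf x\|+2\|\beta\|=o(1)$. Their total variation distance is also $o(1)$. The event in (3) therefore has probability at least $2/3-o(1)$ in our run.

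For a fixed unit vector $a$, we have $\Pr\{|a^Tz|\le t/\sqrt D\}\le t$. Apply this to a top singular vector of $K^{-1}$, and apply Markov's inequality to $D\|K^{-1}z\|^2$, whose mean is $\Phi$. With probability at least $0.98$,

$$10^{-4}\|K^{-1}\|^2\le D\|K^{-1}z\|^2\le100\,\Phi. \tag{9}$$

When (9) holds, (5) and (6) give

$$\frac{\kappa n^{-9}\operatorname{tr}\Sigma}{\|\mathbf x\|^2}=O(s^2/n)=o(1).$$

The event in (3) then implies $\|\mathbf x\|/3\le\|\hat{\mathbf x}\|\le2\|\mathbf x\|$. By (5), the quantity $n^3sD\|\mathbf x\|^2$ lies between $1/2$ and $6$ times $D\|K^{-1}z\|^2$. This proves (8).

**The record $\Pi$.** Enlarge an active tile by $r$ layers of nodes, where $0\le r<s/2$, and call the outermost layer of the enlarged square a *ring*. All these rings, over all active tiles, are disjoint.

For each active tile, fix the ring that transmits the fewest packets in expectation during a run. This expectation includes the randomness of the matrices. Call the enlarged square a *region*. By (4), the chosen rings transmit on average at most $2n\bar E/(sk)\le16s\bar E$ packets each.

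Perform $\lceil100\Lambda\rceil$ runs with the same matrices and fresh randomness. After each run, let every region report its contribution to $Z$, rounded up to a multiple of $1/k$ and capped at $n$. A report takes $O(\Lambda)$ bits.

Let $\Pi_h$ list the reports of region $h$ and all packets transmitted by its ring, with their senders and times. Let $\omega$ comprise all randomness other than the matrices. Put $\Pi=(\omega,\Pi_1,\dots,\Pi_k)$.

Given a proposed value of $\Pi$, one can simulate every node outside the regions. Region $h$ can then check, using only $M_h$, whether it would produce $\Pi_h$. By induction on rounds, the proposed value occurs exactly when all these checks succeed. For fixed $\omega$, the matrices producing a given record thus form a product set. This proves (a).

The record is determined by $\omega$, $\Pi_h$ and the matrices $M_{-h}$ other than $M_h$. Since $(\omega,M_{-h})$ is independent of $M_h$,

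$$I(M_h;\Pi)\le I(M_h;\Pi_h\mid\omega,M_{-h})\le H(\Pi_h).$$

There is a prefix-free encoding of $\Pi_h$ with $O(B+\ln(nT))$ bits per packet and $O(\Lambda)$ further bits per run. Averaging over $h$ proves (b).

**The test.** The record determines an approximate score $Z'$ for each run, with $\min\{n,Z\}\le Z'\le Z+1$. Put $\theta=d^2\Lambda^6$, which is less than $n$. Let $\mathcal A$ be the event that $Z'\le\theta$ in more than half of the runs.

If $(M_h)$ is regular and $g<\gamma$, then $10^{-6}g^{-2}>\theta$. By (8) and Hoeffding's inequality, $\mathcal A$ has conditional probability at most $n^{-2}$. This proves the second assertion of (c).

Likewise, if $(M_h)$ is regular and $2401\Phi\le\theta$, then $\mathcal A^c$ has conditional probability at most $n^{-2}$. Put $\gamma_1=1/(d\Lambda^3)$. By (F1), $\Pr\{g<\gamma_1\}\le\Lambda^{-3}$, and

$$\mathrm E\big[\Phi\,\mathbf 1_{\{g\ge\gamma_1\}}\big]\le1+2(d/\gamma_1+4d)=O(d^2\Lambda^3).$$

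Markov's inequality gives $\Pr\{2401\Phi>\theta\}=O(\Lambda^{-3})$, which completes (c). □

### 4.3 The Information Needed by the Test

We first show that, when $g\ge\gamma$, one summand rarely affects the eigenvalue count. Put

$$M^{(h)}=\frac{\sqrt k}{k-1}\sum_{h'\ne h}M_{h'}.$$

**Lemma 3.** *For every $h$, $\Pr\{g\ge\gamma,\ \nu(M^{(h)})\ne\nu(M)\}\le n^{-2}$.*

*Proof.* The difference

$$M^{(h)}-M=\frac1{\sqrt k\,(k-1)}\sum_{h'\ne h}M_{h'}-\frac{M_h}{\sqrt k}$$

is uncorrelated with $M$, and its squared coefficients sum to $1/(k-1)$. It therefore equals $G/\sqrt{k-1}$ for a GUE matrix $G$ independent of $M$.

Put $H=M-I$ and $W=|H|^{-1/2}G|H|^{-1/2}$. The matrix $M^{(h)}-I$ is congruent to $\operatorname{sign}(H)+W/\sqrt{k-1}$. By Sylvester's law of inertia, the two counts agree whenever $\|W\|<\sqrt{k-1}$.

For $r\le1/2$, let $N(r)$ count the eigenvalues of $H$ in $[-r,r]$. By (F1), $\mathrm EN(r)\le dr$. By (F3),

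$$\Pr\{N(r)\ge8dr+3\Lambda\}\le n^{-3}.$$

There are at most $2\Lambda$ powers of two in $[\gamma,1/2]$. Except with probability $2\Lambda n^{-3}$, we thus have $N(r)<8dr+3\Lambda$ at all of them. If also $g\ge\gamma$, summing over these radii gives

$$\operatorname{tr}|H|^{-1}\le2d+\sum_r\frac{2N(r)}r\le2d+32d\Lambda+\frac{12\Lambda}\gamma\le13d\Lambda^5.$$

Condition on such an $M$. The identity $\mathrm E[GQG]=(\operatorname{tr}Q/d)I$ gives

$$\|\mathrm EW^2\|=\frac{\operatorname{tr}|H|^{-1}}{dg}\le13d\Lambda^9.$$

A centered Hermitian $d\times d$ matrix with jointly Gaussian entries satisfies $\Pr\{\|W\|\ge t\}\le2d\exp(-t^2/(2\|\mathrm EW^2\|))$ [24]. Take $t=\sqrt{k-1}$ and use $k\ge d\Lambda^{11}$. The resulting probability is at most $n^{-3}$, and the lemma follows. □

Next we exhibit a statistic that correlates with the count and is expensive to predict. Let $X_h\in\mathbb R^{d^2}$ be the coordinates of $\sqrt d\,M_h$ in an orthonormal basis of the Hermitian matrices. These are independent standard Gaussian vectors. Define

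$$Y=\frac1{d\sqrt{\binom k2}}\sum_{h<h'}\langle X_h,X_{h'}\rangle.$$

Then $\mathrm EY=0$ and $\mathrm EY^2=1$. Diagonalizing this Gaussian quadratic form shows that $\mathrm EY^4\le15$.

**Lemma 4.** *Suppose the $M_h$ are independent conditionally on $\Pi$, and let $J=\frac1k\sum_hI(M_h;\Pi)$. Then $\operatorname{Var}(\mathrm E[Y\mid\Pi])\le16J/d^2$.*

*Proof.* Let $m_h$ and $C_h$ be the conditional mean and covariance of $X_h$. Put $J_h=I(M_h;\Pi)$ and $\varphi(t)=t-1-\ln t$. Gaussian laws maximize entropy for a given covariance, so

$$\mathrm E\big[\|m_h\|^2+\operatorname{tr}\varphi(C_h)\big]\le2J_h. \tag{10}$$

Obtain $\bar C_h$ by capping the eigenvalues of $C_h$ at $2$, and put $\Gamma_h=I-\bar C_h$. For $t>0$,

$$(1-\min\{t,2\})^2\le4\varphi(t),\qquad(t-2)_+\le2\varphi(t).$$

Also $\mathrm E[\|m_h\|^2+\operatorname{tr}C_h]=d^2$. Together with (10), these facts give

$$\mathrm E\|\Gamma_h\|_F^2\le8J_h,\qquad\mathrm E\operatorname{tr}\Gamma_h=\mathrm E\big[\|m_h\|^2+\operatorname{tr}(C_h-2I)_+\big]\le4J_h.$$

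Consequently,

$$\mathrm E\operatorname{tr}(C_hC_{h'})\ge\mathrm E\operatorname{tr}\big[(I-\Gamma_h)(I-\Gamma_{h'})\big]\ge d^2-8(J_h+J_{h'}).$$

Given $\Pi$, expand $Y$ around the means $m_h$. By conditional independence, the terms $\langle X_h-m_h,X_{h'}-m_{h'}\rangle$ are uncorrelated with one another and with the linear terms. Their variances are $\operatorname{tr}(C_hC_{h'})$.

Averaging over pairs gives $\mathrm E\operatorname{Var}(Y\mid\Pi)\ge1-16J/d^2$. The law of total variance finishes the proof. □

**Lemma 5.** $\operatorname{Cov}(\nu(M),Y)\ge1/8$.

*Proof.* Let $X=k^{-1/2}\sum_hX_h$, the coordinate vector of $\sqrt d\,M$. We have

$$2\sum_{h<h'}\langle X_h,X_{h'}\rangle=k\|X\|^2-\sum_h\|X_h\|^2.$$

The variable $\sum_h\|X_h\|^2-\|X\|^2$ is independent of $X$ and has mean $(k-1)d^2$. Therefore

$$\mathrm E[Y\mid M]=\sqrt{\frac{k-1}{2k}}\;\frac{\|X\|^2-d^2}d.$$

Differentiating the Gaussian density with respect to its scale gives

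$$\mathrm E\big[\nu(M)(\|X\|^2-d^2)\big]=\frac{\partial}{\partial\sigma}\mathrm E\,\nu(\sigma M)\Big|_{\sigma=1}=\frac{\partial}{\partial\sigma}\int_{1/\sigma}^\infty\rho_d(y)\,\mathrm dy\,\Big|_{\sigma=1}=\rho_d(1).$$

The claim follows from (F1) and $k\ge2$. □

### 4.4 Completion of the Proof

*Proof of Theorem 2.* Take $\Pi$ and $\mathcal A$ from Lemma 2, and write $\nu=\nu(M)$.

The Efron–Stein inequality [25] states that a function $f$ of independent variables satisfies $\operatorname{Var}f\le\sum_h\mathrm E(f-f_h)^2$, whenever $f_h$ does not depend on the $h$-th variable. Apply it conditionally on $\Pi$, with $f_h=\nu(M^{(h)})$. Both counts lie in $[0,d]$, and $kd^2\le n$. Lemmas 2(c) and 3 therefore give

$$\mathrm E\big[\mathbf 1_{\mathcal A}\operatorname{Var}(\nu\mid\Pi)\big]\le kd^2\big(\Pr(\mathcal A\cap\{g<\gamma\})+n^{-2}\big)=o(1). \tag{11}$$

By Lemma 5 and the law of total covariance,

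$$\frac18\le\operatorname{Cov}\big(\mathrm E[\nu\mid\Pi],\mathrm E[Y\mid\Pi]\big)+\mathrm E\big[\mathbf 1_{\mathcal A}\operatorname{Cov}(\nu,Y\mid\Pi)\big]+\mathrm E\big[\mathbf 1_{\mathcal A^c}\operatorname{Cov}(\nu,Y\mid\Pi)\big].$$

We bound the three terms by Cauchy–Schwarz, using $\operatorname{Var}\nu\le\Lambda$ from (F2). The first is at most $4\sqrt{\Lambda J}/d$ by Lemma 4. The second is $o(1)$ by (11). The third is at most

$$\sqrt\Lambda\,\big(\mathrm E[\mathbf 1_{\mathcal A^c}Y^2]\big)^{1/2}\le\sqrt\Lambda\,\big(15\Pr(\mathcal A^c)\big)^{1/4}=O(\Lambda^{-1/4}).$$

Thus $J\ge d^2/(1600\Lambda)$ for large $n$. Comparing with Lemma 2(b), we obtain

$$d^2/\Lambda=O\big(\Lambda s\bar E(B+\ln(nT))+\Lambda^2\big).$$

Since $d=s/2-1$ and $s\ge\Lambda^3/8$, the last term is negligible. Hence

$$\bar E\,(B+\ln(nT))=\Omega(s/\Lambda^2).$$

By its definition, $s\ge\frac1{16}\min\{w,n^{1/3}/\Lambda^4\}$, which proves the theorem. □

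## 5 Conclusions

The covariance assumption used to analyze the OSE algorithm also affects the communication that every algorithm needs. On grids with polynomially bounded weights, it permits polylogarithmic energy per node. Without it, and for $\kappa=n^c$ with $c\ge10$, the optimal energy on grids with $\ln^3n\le w\le n^{1/3}$ is the width, up to logarithmic factors. The lower bound persists for estimators whose mean squared error exceeds that of the BLUE by a factor $\kappa/n^9$.

We leave two quantitative questions unresolved. On a square grid, our lower and upper bounds are $n^{1/3}$ and $n^{1/2}$, up to logarithms. The gap arises because Lemma 3 needs more summands than the matrices have rows.

The lower bound is also asymptotic and uses very elongated error ellipses. Theorem 1(c) shows that polynomial elongation is necessary for polynomial energy, but we have not determined the exact dependence on it.
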